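# Staircase Iteration without a Stopping Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The staircase method applies $k_n$ steps of an iteration to the $n$th approximation of a problem, where $k_n$ is determined by a residual test. We ask which sequences $\{k_n\}$, fixed in advance, can replace the test for all fixed-point problems that are well-posed by consistent perturbations. The iteration mappings are averaged, with a fixed constant, or are resolvents of m-accretive operators. We show that Banach spaces fall into exactly two classes. If all faces of the unit ball of an ultrapower of the space are closed, then every sequence will do. Otherwise, a sequence will do if and only if, for every $K$, the indices with $k_n>K$ occur with bounded gaps. A space can be renormed into the first class if and only if it is superreflexive. If the solution set may move by $\Delta_n$ at stage $n$, the exact additional condition is $\Delta_n/k_n\to0$.

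**Key Words.** Well-posedness by perturbations, diagonal well-posedness, staircase iteration, averaged mappings, resolvents, faces, superreflexivity.

## 1. Introduction

Lemaire, Ould Ahmed Salem, and Revalski (Ref. 1) extended Zolezzi's well-posedness by perturbations (Ref. 2) to fixed-point problems and applied it to staircase iteration (see also Ref. 3). At stage $n$ of this method, one iterates a mapping $Q_n$ attached to the $n$th approximate problem, starting from the last point of the preceding stage. The stage ends when the residual falls below a tolerance, and the tolerances tend to zero. Well-posedness then forces the endpoints of the stages toward the solution set.

We study whether the test is needed. Can the lengths $k_n$ of the stages be fixed in advance, independently of the problem? In particular, is one step per stage enough?

We answer this in every real Banach space, for averaged mappings with a fixed constant and for resolvents of m-accretive operators. The perturbations are assumed to be consistent, i.e., the original solutions are, uniformly, approximate solutions of the perturbed problems. This is automatic for a well-posed problem with a unique solution and solvable perturbations. The answer depends on one isometric property of the space, namely, that all faces of the unit ball of its ultrapower be closed. With this property, any lengths work. Without it, lengths work if and only if, for each $K$, stages longer than $K$ occur with bounded gaps.

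Earlier results on one-step (diagonal) schemes give sufficient conditions. Ref. 4 treats convex minimization. Xu (Ref. 5) and Bravo, Cominetti, and Pavez-Signé (Ref. 6) treat averaged mappings that converge sufficiently fast, uniformly on bounded sets or on their domain; the residual estimates of Ref. 6 hold in every Banach space. Moving fixed-point sets in Euclidean and Hilbert spaces are considered in Refs. 7–8. Rates for a single problem with a modulus of regularity are given in Ref. 9, and the principle that uniform convergence of orbits survives vanishing errors is developed in Ref. 10. Here, the mappings need not converge, no summability is assumed, and the conditions obtained are necessary as well as sufficient.

In uniformly convex spaces, the positive result is to be expected from the strong nonexpansiveness of Bruck and Reich (Ref. 11). The main point is to find what replaces uniform convexity, and what remains true when it cannot be replaced. Two ideas in the proof have finite-dimensional relatives. Lins (Ref. 12) tests uniqueness of a fixed point on the faces of a polyhedral ball, and the growth of faces under averaging resembles a standard argument for consensus (Ref. 13).

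Throughout, $X\ne\{0\}$ is a real Banach space with closed unit ball $B_X$. We write $d(x,S)$ for the distance from $x$ to $S$, and
$$e(S,S'):=\sup_{s\in S}d(s,S'),\qquad a_+:=\max\{a,0\}.$$
We fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The ultrapower $X_{\mathcal U}$ consists of the classes $[v_j]$ of bounded sequences, with norm $\lim_{\mathcal U}\|v_j\|$. It contains $X$, and each of its finite-dimensional subspaces embeds in $X$ with distortion arbitrarily close to 1 (Ref. 14).

Section 2 contains the definitions and Section 3 the geometry. The convergence criterion is proved in Section 4, in a form that allows moving solution sets. Section 5 applies it to well-posedness by perturbations and to the proximal method.

## 2. Staircases with Prescribed Lengths

**2.1. Iteration Mappings.** Fix $\alpha\in(0,1)$. We call $Q:X\to X$ an *iteration mapping* if it is of one of the following two types. To each type we attach a nonexpansive companion $R$; if $Q$ is of both types, we choose one.

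(a) $Q$ is $\alpha$-averaged, i.e., $Q=(1-\alpha)I+\alpha R$ with $R$ nonexpansive.

(b) $Q=(I+A)^{-1}$, where $A:X\rightrightarrows X$ is m-accretive. This means that $(I+\mu A)^{-1}$ is single-valued, everywhere defined, and nonexpansive for all $\mu>0$. Here, $R:=(I+A/2)^{-1}$.

In a Hilbert space, (b) describes the resolvents of maximal monotone operators. In other spaces, it differs from the resolvent defined through the duality mapping, which we do not consider.

In case (b), the definitions give
$$Qx=R\big((x+Qx)/2\big),\qquad Rx=Q(2x-Rx). \tag{1}$$
Consequently, in both cases,
$$(1/2)\|x-Qx\|\le\|x-Rx\|\le(2/\alpha)\|x-Qx\|. \tag{2}$$
A resolvent is also firmly nonexpansive:
$$\|Qx-Qy\|\le\|\mu(x-y)+(1-\mu)(Qx-Qy)\|,\qquad \mu>0.$$
We use the following classical result: *if a self-mapping $Q$ of a Banach space has a fixed point and is averaged (Ishikawa, Ref. 15) or firmly nonexpansive (Reich and Shafrir, Ref. 16), then $\|Q^{k+1}x-Q^kx\|\to0$ for every $x$.*

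**2.2. Well-Posed Sequences.**

**Definition 2.1.** Let $Q_n$ be iteration mappings and $S_n$ nonempty subsets of $X$. The sequence $\{(Q_n,S_n)\}$ is *well-posed* if

(i) $c_n:=\sup_{s\in S_n}\|s-Q_ns\|\to0$;

(ii) $\|z_n-Q_nz_n\|\to0$ implies $d(z_n,S_n)\to0$.

For $S_n=\operatorname{Fix}Q_n$, this is the diagonal well-posedness of Refs. 1 and 4. Well-posedness by perturbations will correspond to constant $S_n$.

For a well-posed sequence and each $\epsilon>0$, there is $\delta>0$ such that, for all large $n$ and all $z$,
$$\|z-Q_nz\|\le\delta\ \Longrightarrow\ d(z,S_n)\le\epsilon. \tag{3}$$
Otherwise, a violating subsequence, completed by points of $S_n$, would contradict (ii). We also have
$$d(Q_nz,S_n)\le d(z,S_n)+c_n,\qquad d(z,S_n)\le d(z,S_m)+e(S_m,S_n). \tag{4}$$

**2.3. Staircases.** Let $k_n$ be positive integers. A *staircase with lengths* $\{k_n\}$ is a sequence $\{x_n\}$ obtained from some $x_0\in X$ by
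$$x_n^0=x_{n-1},\qquad \|x_n^k-Q_nx_n^{k-1}\|\le\epsilon_n\quad(1\le k\le k_n),\qquad x_n=x_n^{k_n},$$
where $\epsilon_n\to0$. It is *exact* if all $\epsilon_n$ are zero.

**Definition 2.2.** The sequence $\{k_n\}$ is *syndetically unbounded* if, for every $K$, there is $L$ such that any $L$ consecutive indices include one with $k_n>K$.

This is much weaker than $k_n\to\infty$. For an integer $m\ge2$, the sequence
$$k_n=1+\max\{i\ge 0: m^i\text{ divides }n\} \tag{5}$$
is syndetically unbounded, and its arithmetic means tend to $1+1/(m-1)$.

## 3. Faces of the Unit Ball

Let $Y$ be a Banach space. A *face* of $B_Y$ is a nonempty convex set $G\subset B_Y$ such that $y,z\in G$ whenever $y,z\in B_Y$ and $ty+(1-t)z\in G$ for some $t\in(0,1)$. The faces other than $B_Y$ are called proper; they lie in the unit sphere. The union of an increasing sequence of proper faces is a proper face.

For $\|u\|=1$ and $t\in(0,1)$, consider the closed convex set
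$$G_t(u):=\{w\in B_Y:\|u-tw\|\le1-t\}.$$
The set $G(u):=\bigcup_tG_t(u)$ is the smallest face containing $u$ (see e.g. Ref. 17). We need the following auxiliary facts.

**Lemma 3.1.**

(i) Suppose that all faces of $B_Y$ are closed. Then every increasing sequence of proper faces is eventually constant, and for every unit vector $u$ there is $t$ with $G(u)=G_t(u)$.

(ii) Suppose that some face is not closed. Then there are nonexpansive curves $\gamma_\pm:[0,1]\to Y$, with $\gamma_\pm(0)=0$, such that the points
$$w(\tau):=\tfrac{1+\tau}{2}\gamma_+(1)+\tfrac{1-\tau}{2}\gamma_-(1),\qquad|\tau|\le1, \tag{6}$$
have norm 1 and
$$\|w(\tau)-\gamma_\pm(t)\|>1-t,\qquad 0<t\le1,\quad|\tau|<1. \tag{7}$$

**Proof.** Assume that some proper face $G$ is not of the form $G_t(u)$ with $u\in G$. This is the case if some face is not closed. We construct both a nonclosed face and the curves.

By separation, there is $g\in Y^*$ with $\|g\|=1$ and $g=1$ on $G$. The norm is additive on the closed convex cone $C:=\{z:g(z)=\|z\|\}$. Write $y\preceq z$ if $z-y\in C$. For $y,z\in C$,
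$$y\preceq z\iff\|z-y\|\le\|z\|-\|y\|. \tag{8}$$
For all $u\in G$ and $t\in(0,1)$, the inclusion $G_t(u)\subset G$ is strict. Hence, by (8), for every $z\in\mathbb R_+G$ and $a>0$, there is $w\in G$ with $aw\not\preceq z$.

We can therefore choose inductively
$$a_j:=2^{-j}\min\{1,\eta_1,\dots,\eta_{j-1}\},\qquad v_j\in a_jG,$$
so that
$$\eta_j:=d(v_1+\dots+v_{j-1}-v_j/j,\ C)>0.$$
Since $\sum_{l>j}\|v_l\|<\eta_j$, we obtain
$$v_j/j\not\preceq\sum_{l\ne j}v_l,\qquad\text{for every }j. \tag{9}$$

Let $u_m$ and $u$ be the normalizations of $v_1+\dots+v_m$ and of $v:=\sum_lv_l$. The faces $G(u_m)$ increase, and $u_m\to u$. If $u\in G(u_m)$, then $\theta v\preceq v_1+\dots+v_m$ for some $\theta>0$. This contradicts (9) for $j>\max\{m,1/\theta\}$. Thus, $\bigcup_mG(u_m)$ is a nonclosed face.

Let $N_+$ and $N_-$ be the even and the odd positive integers, and put $m_\pm:=\sum_{j\in N_\pm}a_j$. Let $\gamma_\pm$ parametrize by arc length the infinite polygonal line that starts at 0 and passes, in order of increasing norm, through the points
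$$m_\pm^{-1}\sum_{l\in N_\pm,\ l\ge j}v_l,\qquad j\in N_\pm.$$
Then $\gamma_\pm(t)$ and $w(\tau)$ belong to $C$ and have norms $t$ and 1, respectively.

Suppose that (7) fails for $\gamma_+$. By (8), for all large even $j$,
$$v_j/m_+\preceq\gamma_+(t)\preceq w(\tau).$$
Subtracting the term of $w(\tau)$ that contains $v_j$, we get
$$\frac{1-\tau}{2m_+}\,v_j\preceq\frac1{\min\{m_+,m_-\}}\sum_{l\ne j}v_l,$$
contrary to (9). The argument for $\gamma_-$ is symmetric. This proves (ii).

If all faces are closed, the construction shows that every proper face $G$ equals $G_t(v)$ for some $v\in G$ and some $t$. When $G$ is the union of an increasing sequence of faces, any member containing $v$ equals $G$. When $G=G(u)$, we have $v\in G_{t'}(u)$ for some $t'$, and the triangle inequality gives $G_t(v)\subset G_{tt'}(u)$. This proves (i). □

**Definition 3.1.** The space $X$ has *property (CF)* if every face of the unit ball of $X_{\mathcal U}$ is closed.

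Theorem 5.1 will show that this does not depend on $\mathcal U$.

**Proposition 3.1.**

(i) Finite-dimensional spaces and uniformly convex spaces have (CF). So does the product, with the maximum norm, of two spaces having (CF).

(ii) A space with (CF) is superreflexive.

(iii) If $E$ is not strictly convex, then $\ell_2(E)$ fails (CF).

**Proof.** (i) Finite dimension and uniform convexity pass to ultrapowers. Faces of a finite-dimensional ball are closed, and proper faces of a strictly convex ball are points. Ultrapowers commute with finite products, and a face of a product is a product of faces.

For (ii) and (iii), by Lemma 3.1(i), it suffices to find unit vectors $u_k$ in $X_{\mathcal U}$ with
$$u_k\in G(u_{k+1}),\qquad u_{k+1}\notin G(u_k). \tag{10}$$

(ii) We use the characterization of superreflexivity by J-convexity (see Ref. 18, Part 4). If $X$ is not superreflexive, then for every $m$ there are $v_1^m,\dots,v_m^m\in B_X$ with
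$$\|v_1^m+\dots+v_k^m-v_{k+1}^m-\dots-v_m^m\|\ge m-1/m,\qquad1\le k<m.$$
The vectors $v_i:=[v_i^m]_m$ satisfy $\|v_1+\dots+v_k-v_{k+1}\|=k+1$. Hence, $u_k:=(v_1+\dots+v_k)/k$ is a unit vector and lies in $G(u_{k+1})$. A norming functional of $v_1+\dots+v_k-v_{k+1}$ equals 1 on $G(u_k)$, but not at $u_{k+1}$. Thus, (10) holds.

(iii) Some line meets $B_E$ in a segment $[a,b]$ of the unit sphere, with $a\ne b$. Put $u_k:=(2^{-i/2}y_i)_{i\ge1}$, where $y_i=(a+b)/2$ for $i\le k$ and $y_i=a$ for $i>k$. Then $u_{k+1}$ is the midpoint of $u_k$ and another unit vector, while the ray from $u_{k+1}$ through $u_k$ leaves the ball at $u_k$. This is (10). □

**Example 3.1.** On $\ell_2\times\ell_2$, the equivalent norms
$$\max\{\|x\|_2,\|y\|_2\}\qquad\text{and}\qquad\Big(\sum_i\max\{x_i^2,y_i^2\}\Big)^{1/2}$$
both have infinite-dimensional proper faces. The first has (CF), and the second does not.

## 4. Convergence Criterion

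**4.1. Sufficiency.** We begin with three lemmas. The first one removes the need for boundedness assumptions.

**Lemma 4.1.** Let $T:X\to X$ be nonexpansive, let $S,S'$ be nonempty, and suppose that $d(Tz,S')\le a$ for all $z\in S+\rho B_X$. Then
$$d(Tz,S')\le a+(d(z,S)-\rho)_+,\qquad z\in X.$$

**Proof.** Given $s\in S$, move $z$ toward $s$ by the distance $(\|z-s\|-\rho)_+$ and use nonexpansiveness. Then take the infimum over $s$. □

The second is a form of the known uniformity of asymptotic regularity (cf. Ref. 19).

**Lemma 4.2.** Given $\rho,\delta>0$, there is $N$ with the following property. If $Q$ is an iteration mapping, $\|s-Qs\|\le1/N$, and $\|z-s\|\le\rho$, then $\|Q^{k+1}z-Q^kz\|\le\delta$ for all $k\ge N$.

**Proof.** Otherwise, take $Q_j,s_j,z_j$ violating the assertion for $N=j$. Step lengths along an orbit do not increase, so the first $j$ steps from $z_j$ exceed $\delta$. The mapping
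$$[v_j]\mapsto[Q_j(s_j+v_j)-s_j]$$
on $X_{\mathcal U}$ fixes 0. It is averaged or firmly nonexpansive, according to the type of $Q_j$ for $\mathcal U$-almost all $j$. All steps of the orbit of $[z_j-s_j]$ have length at least $\delta$. This contradicts the result quoted in Section 2.1. □

The third allows the mapping to change at every step.

**Lemma 4.3.** Let $X$ have (CF), let $\{(Q_n,S_n)\}$ be well-posed, and let $r>0$. Then there are $M,n^*\in\mathbb N$ and $\eta\in(0,r)$ such that
$$d(Q_{n_M}\cdots Q_{n_1}z,S_{n_M})\le\max\{d(z,S_{n_0}),r\}-\eta,\qquad z\in X,$$
whenever $n_0,\dots,n_M\ge n^*$ and $e(S_{n_{l-1}},S_{n_l})\le\eta$ for $1\le l\le M$.

**Proof.** Rescaling the norm, we may take $r=1$. By Lemma 4.1, it suffices to consider $z\in S_{n_0}+B_X$. Suppose that the assertion is false. For each $j\ge2$, take $M=j$, $\eta=j^{-2}$, and $n^*\ge j$ so large that $c_n\le j^{-2}$ for $n\ge n^*$.

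Denote the mappings, companions, and sets of a counterexample by $Q_{j,l}$, $R_{j,l}$, and $S_{j,l}$. There are $s_j\in S_{j,0}$ and points $z_{j,l}=Q_{j,l}z_{j,l-1}$ such that
$$\|z_{j,0}-s_j\|\le1,\qquad d(z_{j,j},S_{j,j})>1-j^{-2}.$$
By (4), for $l\le j$,
$$d(z_{j,l},S_{j,l})\ge1-3/j,\qquad d(s_j,S_{j,l})\le1/j. \tag{11}$$
The second inequality gives $\|s_j-Q_{j,l}s_j\|\le3/j$. Consequently,
$$1-4/j\le\|z_{j,l}-s_j\|\le1+3l/j.$$
Thus, for each fixed $l$, the vector $u_l:=[z_{j,l}-s_j]$ has norm 1. By (2), the formula
$$\hat R_l[v_j]:=[R_{j,l}(s_j+v_j)-s_j]$$
defines a nonexpansive mapping on $X_{\mathcal U}$ that fixes 0. By (2), (3), and (11), for every $\epsilon>0$ there is $\delta>0$ such that
$$\|v-\hat R_lv\|<\delta/2\ \Longrightarrow\ \|u_l-v\|\ge1-\epsilon. \tag{12}$$

We claim that there are $l\ge1$ and a unit vector $u$ with
$$\hat R_lu\in G(u),\qquad u_l\in\operatorname{conv}\{u,\hat R_lu\}. \tag{13}$$

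*Case 1.* For some $l$, the mapping $Q_{j,l}$ is of type (b) for $\mathcal U$-almost all $j$. Put $u:=(u_{l-1}+u_l)/2$. By (1), $\hat R_lu=u_l$. Hence $\|u\|=1$, and (13) holds.

*Case 2.* Otherwise, for every $l\ge1$,
$$u_l=(1-\alpha)u_{l-1}+\alpha\hat R_lu_{l-1}.$$
Both $u_{l-1}$ and $\hat R_lu_{l-1}$ then belong to $G(u_l)$. In particular, the faces $G(u_l)$ increase. By Lemma 3.1(i), $G(u_l)=G(u_{l-1})$ for some $l$, and (13) holds with $u:=u_{l-1}$.

Now, by Lemma 3.1(i), $G:=G(u)$ equals $G_t(u)$ for some $t$. For $w\in G$,
$$\|\hat R_l(tw)\|\le t,\qquad\|\hat R_lu-\hat R_l(tw)\|\le\|u-tw\|\le1-t.$$
Therefore,
$$t^{-1}\hat R_l(tw)\in G_t(\hat R_lu)\subset G.$$
Thus, $\hat R_l$ maps the bounded closed convex set $tG$ into itself. Approximating it there by strict contractions, we find, for every $\theta>0$, a point $v\in tG$ with $\|v-\hat R_lv\|<\theta$. Since
$$\|u-v\|\le1-t,\qquad\|\hat R_lu-v\|\le1-t+\theta,$$
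relation (13) gives $\|u_l-v\|\le1-t+\theta$. For small $\theta$, this contradicts (12) with $\epsilon=t/2$. □

**Theorem 4.1.** Let $k_n$ be positive integers, and let $\Delta_n\in[0,\infty)$. Suppose that

(H1) $\Delta_n/k_n\to0$;

(H2) $X$ has (CF), or $\{k_n\}$ is syndetically unbounded.

Then, for every well-posed sequence $\{(Q_n,S_n)\}$ with $e(S_{n-1},S_n)\le\Delta_n$, every staircase with lengths $\{k_n\}$ satisfies $d(x_n,S_n)\to0$.

**Proof.** Put $d_n:=d(x_n,S_n)$ and $\theta_n:=\Delta_n/k_n+c_n+\epsilon_n$, so that $\theta_n\to0$. Fix $r>0$. By (3) and Lemmas 4.2 and 4.1, with $\rho=2r$, there is $N$ such that, for all large $n$,
$$d(Q_n^Nz,S_n)\le\max\{d(z,S_n)-r,\ r\},\qquad z\in X. \tag{14}$$

Call stage $n$ short if $k_n<N$, and long otherwise. For a short stage, (4) gives
$$d_n\le d_{n-1}+N\theta_n. \tag{15}$$
For a long stage, write $k_n=m+qN$ with $0\le m<N$ and $q\ge1$. The change of set and the first $m$ steps increase the distance by at most $k_n\theta_n\le2qN\theta_n$. By (14), if $N\epsilon_n\le r/2$, each subsequent block of $N$ steps turns a distance $d$ into one not exceeding $\max\{d-r/2,2r\}$. Hence, for every long stage with $n$ large,
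$$d_n\le\max\{d_{n-1}-r/4,\ 2r\}. \tag{16}$$

We show that there are $L$ and $\eta'>0$ such that
$$d_{n+L}\le\max\{d_n-\eta',\ 3r\},\qquad\text{for all large }n. \tag{17}$$
For any fixed $L$, if one of the stages $n+1,\dots,n+L$ is long, then (15)–(16) yield
$$d_{n+L}\le\max\{d_n-r/4,\ 2r\}+o(1).$$
This proves (17) when $\{k_n\}$ is syndetically unbounded.

If $X$ has (CF), take $M$ and $\eta$ from Lemma 4.3, and put $L=M$. It remains to consider $L$ consecutive short stages. They contain between $M$ and $MN$ steps, and each of their indices $i$ satisfies $\Delta_i\le N\theta_i$. For large $n$, we can thus apply Lemma 4.3 with $n_0=n$ and with $n_l$ the stage containing the $l$th step after $x_n$. The errors, the remaining steps, and the remaining changes of set contribute $o(1)$. Therefore,
$$d_{n+L}\le\max\{d_n,r\}-\eta+o(1),$$
and (17) follows again.

Applying (17) in each residue class modulo $L$, we get $d_n\le3r$ eventually. Since $r$ is arbitrary, $d_n\to0$. □

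**4.2. Necessity.** Neither hypothesis can be weakened, in any Banach space.

**Theorem 4.2.** Suppose that (H1) or (H2) fails. Then there is a well-posed sequence $\{(Q_n,\{s_n\})\}$, with $\|s_n-s_{n-1}\|\le\Delta_n$, whose exact staircase with lengths $\{k_n\}$ and $x_0=0$ does not satisfy $\|x_n-s_n\|\to0$. Each $Q_n$ is both $\alpha$-averaged and a resolvent. If (H2) fails, one can take $s_n=0$ for all $n$.

**Proof.** Put $\kappa:=\alpha/(1-\alpha)$. With a nonexpansive $F:X\to X$, we associate the resolvent $Q$ of the m-accretive operator $\kappa(I-F)$. Thus, $Qz$ is the unique solution $y$ of
$$y=(1-\alpha)z+\alpha Fy. \tag{18}$$
Since $Q=(1-\alpha)I+\alpha FQ$, the mapping $Q$ is also $\alpha$-averaged. The identity $z-Qz=\alpha(z-FQz)$ gives
$$\frac{\alpha}{1+\alpha}\|z-Fz\|\le\|z-Qz\|\le\kappa\|z-Fz\|. \tag{19}$$
Hence, it suffices to construct nonexpansive mappings $F_n$ and to check the conditions of Definition 2.1 for them.

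*Case 1.* (H1) fails. Choose $\delta>0$ with $\kappa\delta<\limsup\Delta_n/k_n$, and points $s_n$ with $\|s_n-s_{n-1}\|=\Delta_n$. Put $\Phi z:=a(z)z$, where $a(z):=(1-\delta/\|z\|)_+$ and $a(0):=0$. For $\|x\|\ge\|y\|$, the inequality $\|\Phi x\|-\|\Phi y\|\le\|x\|-\|y\|$ can be written as
$$(a(x)-a(y))\|y\|\le(1-a(x))(\|x\|-\|y\|).$$
It follows that
$$\|\Phi x-\Phi y\|\le a(x)\|x-y\|+(a(x)-a(y))\|y\|\le\|x-y\|.$$
Let $F_nz:=s_n+\Phi(z-s_n)$. Then $\|z-F_nz\|=\min\{\|z-s_n\|,\delta\}$, which gives well-posedness. By (19), every step has length at most $\kappa\delta$. Therefore,
$$\Delta_n\le\kappa\delta k_n+\|x_n-s_n\|+\|x_{n-1}-s_{n-1}\|,$$
and $\|x_n-s_n\|$ cannot tend to zero.

*Case 2.* (H2) fails. There is then $K$ such that $k_n\le K$ on arbitrarily long runs of consecutive indices. Put $\tau^*:=1-(1-\alpha)^K$. We identify the signs $\sigma=\pm$ with $\pm1$.

*Step 1: Curves in $X$.* Apply Lemma 3.1(ii) to $X_{\mathcal U}$, and put
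$$\omega(t):=\min\{\|w(\tau)-\gamma_\sigma(t)\|-1+t:\ |\tau|\le\tau^*,\ \sigma=\pm\}.$$
This function is continuous, vanishes at 0, and is positive on $(0,1]$.

Replace the two curves by their polygonal interpolants on a fine partition of $[0,1]$. Map the finite-dimensional span of these into $X$ by an almost isometric linear mapping of norm at most 1. For each $j$, we obtain in this way nonexpansive curves $\gamma_{j,\pm}:[0,1]\to X$, starting at 0, with
$$\|w_j(\tau)-\gamma_{j,\sigma}(t)\|\ge1-t+\omega(t)-1/j,\qquad|\tau|\le\tau^*,\quad 0\le t\le 1. \tag{20}$$
Here, $w_j$ is defined from $\gamma_{j,\pm}$ as in (6), so that $\|w_j(\tau)\|\le1$.

*Step 2: The mappings.* Put $\beta_j:=2/(\alpha j)$. For $\rho\in(0,1]$, define
$$D_{j,\rho}:=\{\rho w_j(\tau):|\tau|\le\tau^*\}+\beta_jB_X,$$
$$F_{j,\rho,\sigma}z:=\rho\,\gamma_{j,\sigma}(h(z)),\qquad h(z):=\big(1-d(z,D_{j,\rho})/\rho\big)_+.$$
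The mapping $F=F_{j,\rho,\sigma}$ is nonexpansive and equals $\rho w_j(\sigma)$ on $D_{j,\rho}$. By (20),
$$d(\rho\gamma_{j,\sigma}(t),D_{j,\rho})\ge\rho\big(1-t+\omega(t)\big)-2\beta_j. \tag{21}$$
Taking $t=0$, we get $\|F0\|\le\rho h(0)\le2\beta_j$.

Next, let $z\in X$ and $t=h(z)$. If $t>0$, then $d(z,D_{j,\rho})=\rho(1-t)$, and (21) gives the first of the inequalities
$$\rho\,\omega(t)\le\|z-Fz\|+2\beta_j,\qquad\|z\|\le\|z-Fz\|+\rho t. \tag{22}$$
The first is trivial if $t=0$, and the second always holds. Moreover, $\rho\,\omega(t)\to0$ forces $\rho t\to0$, because $\rho t\ge a>0$ implies $\rho\,\omega(t)\ge a\min_{[a,1]}\omega$.

Consequently, we get a well-posed sequence with $S_n=\{0\}$ whenever each $F_n$ is either the zero mapping or some $F_{j,\rho,\sigma}$, and each $j$ is used only finitely often.

*Step 3: The staircase.* For $j=1,2,\dots$, proceed as follows. Use $F_n=0$, i.e., $Q_n=(1-\alpha)I$, until the current point has norm at most $1/j$ and the next $j$ stages all have $k_n\le K$. In the $i$th of these $j$ stages, use $F_{j,i/j,\sigma}$, with the sign specified below.

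We check by induction that the $i$th stage starts in $D_{j,i/j}$. For $i=1$, the current point is within $2/j\le\beta_j$ of $w_j(0)/j$. Suppose that a stage with $\rho=i/j$ starts at
$$y_0=\rho w_j(\tau)+b,\qquad|\tau|\le\tau^*,\quad\|b\|\le\beta_j.$$
Choose $\sigma$ with $\sigma\tau\le0$, and put
$$\tau_k:=\sigma+(1-\alpha)^k(\tau-\sigma),\qquad y_k:=\rho w_j(\tau_k)+(1-\alpha)^kb.$$
Since $\sigma\tau\le\sigma\tau_k\le1-(1-\alpha)^k$, we have $y_k\in D_{j,\rho}$ for $k\le K$. As $w_j$ is affine,
$$y_k=(1-\alpha)y_{k-1}+\alpha\rho w_j(\sigma)=(1-\alpha)y_{k-1}+\alpha F_{j,\rho,\sigma}y_k.$$
By (18), the $y_k$ are the iterates of this stage. For $k=k_n\ge1$,
$$\|y_k-(\rho+1/j)w_j(\tau_k)\|\le(1-\alpha)\beta_j+1/j\le\beta_j,$$
which completes the induction.

The last of the $j$ stages ends in $D_{j,1}$. By (21) with $t=0$, its endpoint has norm at least $1-2\beta_j$. Hence, $\limsup\|x_n\|\ge1$. □

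**Remark 4.1.** If $X$ is separable and not superreflexive, one can arrange in Case 2 that $Q_nz\to(1-\alpha)z$ for every $z$. Pointwise convergence of the mappings therefore does not help in such spaces.

Indeed, let $E_j$ be increasing finite-dimensional subspaces with dense union. The quotients $X/E_j$ are not superreflexive. By the proof of Proposition 3.1(ii), the ball of their ultraproduct has a nonclosed face. Use this ultraproduct in Step 1. The polygonal curves embed almost isometrically in some $X/E_i$ with $i\ge j$, and they lift to $X$, edge by edge, with an arbitrarily small increase of the Lipschitz constant. After rescaling them slightly, we obtain (20) with the norm replaced by the distance to $E_j$.

Now define $h$ using $D_{j,\rho}+E_j$. Estimates (21)–(22) hold for this larger set, and the staircase is unchanged. In addition, $\|F_{j,\rho,\sigma}z\|\le2\beta_j$ on $E_j$. Thus, $F_n\to0$ pointwise, and (18) gives
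$$\|Q_nz-(1-\alpha)z\|\le\kappa\|F_n((1-\alpha)z)\|\to0.$$

## 5. Links with Well-Posedness by Perturbations

**5.1. Universal Lengths.** Let $P$ be a topological space, let $p^*\in P$, and let $\tilde F(\cdot,p)$ be an iteration mapping for each $p\in P$. Write $S(p):=\operatorname{Fix}\tilde F(\cdot,p)$, and suppose that $S:=S(p^*)$ is nonempty. Following Ref. 1, the problem is *well-posed by perturbations* if
$$p_n\to p^*,\quad\|z_n-\tilde F(z_n,p_n)\|\to0\quad\Longrightarrow\quad d(z_n,S)\to0.$$
We call the parametrization *consistent* if
$$p_n\to p^*\quad\Longrightarrow\quad\sup_{s\in S}\|s-\tilde F(s,p_n)\|\to0.$$
By nonexpansiveness, consistency holds if $e(S,S(p_n))\to0$ whenever $p_n\to p^*$. In particular, it holds for a problem that is well-posed by perturbations, has a unique solution, and has solvable perturbations.

By a staircase of the problem, we mean a staircase for $Q_n=\tilde F(\cdot,p_n)$, where $p_n\to p^*$.

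**Definition 5.1.** The sequence $\{k_n\}$ is *universal* in $X$ if, for every problem that is well-posed by perturbations with a consistent parametrization, every staircase with these lengths satisfies $d(x_n,S)\to0$.

**Theorem 5.1.** If $X$ has (CF), every sequence of positive integers is universal. If $X$ fails (CF), the universal sequences are exactly the syndetically unbounded ones. A sequence that is not universal fails already for an exact staircase of a problem with a unique solution.

**Proof.** Sufficiency is Theorem 4.1 with $S_n=S$ and $\Delta_n=0$. For necessity, take $Q_n$ from Case 2 of Theorem 4.2, and put
$$P:=\mathbb N\cup\{\infty\},\qquad\tilde F(\cdot,n):=Q_n,\qquad\tilde F(\cdot,\infty):=(1-\alpha)I.$$
This parametrization is consistent at $p^*=\infty$. By (3), the problem is well-posed by perturbations. □

In particular, the lengths (5) are universal in every Banach space, and their mean can be made as close to 1 as desired. In contrast, no bounded sequence is universal in $c_0$, $\ell_1$, $L^1(0,1)$, or $C[0,1]$.

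**Corollary 5.1.** A Banach space is superreflexive if and only if it has an equivalent norm for which the sequence $k_n\equiv1$ is universal.

**Proof.** Combine Theorem 5.1 and Proposition 3.1 with Enflo's theorem (Ref. 20) that every superreflexive space has an equivalent uniformly convex norm. □

The convergence of staircases in turn characterizes well-posedness.

**Corollary 5.2.** Let $\{k_n\}$ be universal, and let the parametrization be consistent. Then the problem is well-posed by perturbations if and only if all its staircases with lengths $\{k_n\}$, including the inexact ones, satisfy $d(x_n,S)\to0$.

**Proof.** Only the "if" part is in question. Let $p_j\to p^*$ and $\delta_j:=\|z_j-\tilde F(z_j,p_j)\|\to0$. One step of $\tilde F(\cdot,p_j)$, with a suitable error of norm at most $\delta_j+1/j$, reduces the distance to $z_j$ from $d$ to at most $(d-1/j)_+$. Keep the parameter $p_j$ until a stage ends at $z_j$, and then pass to $p_{j+1}$. This exhibits $\{z_j\}$ as a subsequence of a staircase. Hence, $d(z_j,S)\to0$. □

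Without consistency, the answer is different, even in the plane.

**Proposition 5.1.** Let the problem be well-posed by perturbations, with $S$ bounded. Let $p_n\to p^*$, and suppose that $\|z_n-Q_nz_n\|\to0$ for some sequence $\{z_n\}$. If $k_n\to\infty$, then every exact staircase satisfies $d(x_n,S)\to0$. In the Euclidean plane, no other lengths work for all such problems.

**Proof.** Property (3) holds with $S_n=S$, since a violating subsequence can be completed by the points $z_n$. Choose $\rho$ so that $d(z,S)\le1$ implies $\|z\|\le\rho$. For large $n$, we have $\|z_n\|\le\rho$, and Lemma 4.2 and (3) show that $Q_n^{k_n}$ maps $2\rho B_X$ into $\rho B_X$. By Lemma 4.1,
$$\|x_n\|\le\max\{\|x_{n-1}\|-\rho,\ \rho\}.$$
Thus, $\{x_n\}$ is bounded. Lemma 4.2 now gives $\|x_n-Q_nx_n\|\to0$, and so $d(x_n,S)\to0$.

Conversely, let $X=\mathbb C$ and $k_n=K$ for infinitely many $n$. Choose $\theta>0$ so that $q:=(1+i\theta)^{-1}$ satisfies $q^K\notin\mathbb R$. Put
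$$Q_nz:=s_n+q(z-s_n),\qquad s_n\in\{-1,1\}.$$
This is the resolvent of $z\mapsto i\theta(z-s_n)$. With the projection onto $S=[-1,1]$ as $\tilde F(\cdot,\infty)$, the problem is well-posed by perturbations. Since
$$\operatorname{Im}x_n=\operatorname{Im}(q^{k_n}x_{n-1})-s_n\operatorname{Im}q^{k_n},$$
the signs can be chosen successively so that $d(x_n,S)\ge|\operatorname{Im}q^{k_n}|$ for every $n$. □

**5.2. Application: Staircase Proximal Method.** Let $X$ be a Hilbert space, let $\lambda>0$, and let the operators $\tilde T(\cdot,p)$ be maximal monotone. Suppose that the inclusion $0\in\tilde T(x,p^*)$ is well-posed by perturbations. By Theorem 2.2 of Ref. 1, so is the fixed-point problem for the resolvents $(I+\lambda\tilde T(\cdot,p))^{-1}$. If this parametrization is consistent, Theorem 5.1 gives $d(x_n,S)\to0$ for any lengths and any errors tending to zero.

Both examples of Section 4.2 of Ref. 1 are consistent. For variational approximation, the solution is unique and the perturbed problems are solvable. For convex exterior penalization in $\mathbb R^m$, let $f_0$ be the objective, $v$ its constrained minimum value, and $f_n$ the penalized function. Minimizers $y_n$ of $f_n$ approach the compact set $S$, so that
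$$v\ge\inf f_n\ge f_0(y_n)\to v.$$
For $s\in S$, we have $f_n(s)=v$, and hence
$$\|s-Q_ns\|^2\le2\lambda(v-\inf f_n)\to0.$$
Thus, the stopping test can be omitted in both examples.

## 6. Conclusions

For $\alpha$-averaged mappings and resolvents of m-accretive operators, we have determined which prescribed lengths make the staircase method converge for all well-posed sequences of problems (Theorems 4.1 and 4.2). The lengths must be large compared with the motion of the solution sets. Nothing more is needed if the space has property (CF); otherwise, they must also be syndetically unbounded.

For problems that are well-posed by consistent perturbations, the stopping test can therefore be replaced, in every Banach space, by a rule independent of the problem (Theorem 5.1). One step per stage suffices exactly in the spaces with (CF). Up to renorming, these are the superreflexive spaces (Corollary 5.1).
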